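# IMMUNITY TO THE STEIN EFFECT IN SMALL SAMPLES FROM UNKNOWN SYMMETRIC DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centers of $p$ unknown symmetric densities with finite variances are to be estimated under quadratic loss. We show that the mean of at most three observations is immune to the Stein effect. That is, admissibility is preserved when this mean is adjoined to any admissible estimator with finite quadratic risk in an independent dominated experiment. In particular, with three observations from each population, the sample means are jointly admissible for every $p$. For arbitrary sample sizes, they are admissible if and only if at most two samples contain more than three observations. The inadmissibility half needs only sign-invariance of the errors. It extends to monotone, permutation-invariant, location-scale equivariant estimators that give a single outlier a positive weight below an explicit bound.

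*Key words and phrases.* Admissibility, Stein effect, sign-invariant distributions, location parameters, quadratic loss.

## 1. Introduction

The discovery by Stein (1956) that three independent normal means should not be estimated separately led to a long search for the assumptions on which the effect depends. Three lines of this work concern us: removing normality, removing knowledge of the error law, and identifying problems in which the effect cannot occur.

For a known error law, Brown (1966) established inadmissibility of the best invariant estimator in three or more dimensions under broad conditions. Explicit improvements of the type proposed by James and Stein (1961) were obtained by Shinozaki (1984) for independent symmetric components and by Brandwein and Strawderman (1991) under spherical symmetry. Evans and Stark (1996) and Fathi, Goldstein, Reinert and Saumard (2022) treated further classes. Xu (1997) assumed that the errors are sign-invariant with exchangeable absolute values, and observed that his results pass to equivariant estimators based on several observations. His shrinkage constants involve three moments of the error, which must therefore be known.

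With repeated observations, one may hope to do without such knowledge. Cellier, Fourdrinier and Robert (1989) succeeded when the errors and a residual vector are jointly spherically symmetric. Berger and Bock (1976) succeeded for normal populations with unrelated unknown variances.

In the opposite direction, Joshi (1979) proved that the sample means of several finite populations are jointly admissible, and Gutmann (1982) ruled out the effect on finite sample spaces. Related nonparametric results were given by Meeden, Ghosh and Vardeman (1985). The term *immune* comes from Gutmann (1984). These admissibility arguments for sample means exploit discreteness. They do not apply to continuous location models, where the effect is expected as soon as three parameters are present.

In this paper we keep Xu's sign-invariance, drop exchangeability and regard the error law as unknown. Our main result is that the mean of three observations is then immune, even if the error density is known to be a finite symmetric mixture of normal densities with variance one. Such a sample can neither lend strength to another problem nor borrow from it, however many problems are combined. We also show that immunity fails at four observations. This determines, for every $p$ and all sample sizes, whether the sample means are admissible.

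The paper is arranged as follows. Section 2 states the immunity theorem and the classification. Section 3 gives a dominance result for a class of equivariant estimators, and Section 4 treats repeated observations of a random vector. Section 5 discusses limitations and open questions. All theorems are proved in Section 6.

## 2. Main results

We observe $X_{ij}=\theta_i+Z_{ij}$ for $i=1,\dots,p$ and $j=1,\dots,n_i$. Write $\mathbf X_i$ for the $i$th sample and $\bar X_i$ for its mean. The loss is $\|\boldsymbol\delta-\boldsymbol\theta\|^2$. The error law is part of the unknown parameter, so a dominating estimator may not depend on it.

**DEFINITION 1.** The array $(Z_{ij})$ is *sign-invariant* if its law is unchanged when the signs of any of its entries are reversed. We denote by $\mathscr N$ the class of laws of $\xi+\zeta$, where $\xi$ is symmetric about zero with finite support and $\zeta$ is an independent standard normal variable.

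Independent samples from symmetric populations have sign-invariant errors.

**THEOREM 1.** *Let $\mathbf X$ be a random sample of size $n\le3$ from $F(\cdot-\theta)$, where $\theta\in\mathbb R$ and $F\in\mathscr N$ are unknown. Let $V$ be independent of $\mathbf X$, with law in a dominated family $\{Q_\eta\}$, where $\eta$ varies independently of $(\theta,F)$. Suppose that $\mathbf d(V)$ is admissible and has finite risk for estimating a vector $\boldsymbol\gamma(\eta)$ under quadratic loss.*

*Then $(\bar X,\mathbf d(V))$ is admissible for $(\theta,\boldsymbol\gamma(\eta))$. Moreover, any estimator whose risk is nowhere larger coincides with it almost surely.*

Every law in $\mathscr N$ has a positive density. Hence the conclusion persists if $\mathscr N$ is replaced by any larger class of symmetric densities with finite variance.

**THEOREM 2.** *Let the error law range over a family of sign-invariant laws with Lebesgue densities and finite variances. Assume that the family contains the law of every array of independent samples from $F_1,\dots,F_p\in\mathscr N$. Then $(\bar X_1,\dots,\bar X_p)$ is admissible if and only if at most two of $n_1,\dots,n_p$ exceed three.*

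**REMARK 1.** The threshold can be understood from errors concentrated near $\pm w$, with $w$ large. If all the signs agree, the sample looks precise although its mean is wrong by about $w$. Shrinking it can cause a loss of order $w$, which must be recovered on the other sign patterns. In the construction of Section 3, the ratio of the amount recovered to the amount lost is $2(n-1)^2/n^2$. This equals $9/8$ for $n=4$ and $8/9$ for $n=3$. Theorem 1 shows that no other construction can close the deficit. The event that all signs agree also limits confidence intervals under symmetry; see Zinovev (2026).

**EXAMPLE 1.** Suppose that each of $p$ unrelated quantities is measured in triplicate, with an unknown symmetric error density of finite variance. The $p$ averages are jointly admissible, however large $p$ is. They remain so if two of the quantities are measured any number of times. One additional measurement on each of three quantities makes them inadmissible.

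**EXAMPLE 2.** Let $\mathbf d$ be any admissible estimator of a multivariate normal mean with finite risk, possibly a generalized Bayes shrinkage estimator. By repeated use of Theorem 1, it can be combined with any finite number of the triplicate averages of Example 1 without loss of admissibility.

## 3. Dominance results for general estimators

Let $n\ge3$. Let $T:\mathbb R^n\to\mathbb R$ be invariant under permutations and nondecreasing in each argument, with $T(cx+d\mathbf 1)=cT(x)+d$ for all real $c$ and $d$. Here $\mathbf 1$ is the vector of ones. The weight that $T$ gives to a single outlier is $\omega=T(0,\dots,0,1)$. We assume that

$$0<\omega<\frac{n-2}{2(n-1)}.\tag{3.1}$$

The mean satisfies (3.1) exactly when $n\ge4$. For a symmetric convex combination of order statistics, $\omega$ is the weight of the largest one.

For $x\in\mathbb R^n$, let $s$ be its range. Let $s_j$ and $m_j$ be the range and the mean after $x_j$ is deleted. Put

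$$q(x)=\frac{s^2}{4\max_j|x_j|},\qquad q(0)=0,\qquad k(x)=\min\{1,q(x)\},$$

$$l_{\alpha,\beta}(v)=\int_0^v\frac{I_{[\alpha\le|r|\le\beta]}}{|r|}\,dr,\qquad \psi(v)=\max\{-1,\min(v/3,1)\}.$$

Given $0<\varepsilon<1/2$ and $K>1/\varepsilon$, let $\Lambda=\log(\varepsilon K)-(1-\varepsilon)\log(8K)$ and

$$a(x)=\sum_{j:\,s_j\ge1}\left\{l_{1/\varepsilon,K}\Big(\frac{T(x)}{s^2}\Big)-(1-\varepsilon)\,l_{1,8K}\Big(\frac{m_j}{s_j^2}\Big)-\Lambda\,\psi\Big(\frac{T(x)}{s^2}\Big)\right\}.\tag{3.2}$$

Dividing a location by a squared scale follows Berger and Bock (1976). The terms with one observation deleted provide the recovery described in Remark 1.

Now let $p=3$, let $T_i$ be such an estimator for the $i$th sample, and let $a_i$ be the corresponding function (3.2). Define

$$\delta_i=T_i(\mathbf X_i)+b_i\int_0^\infty a_i(\mathbf X_i/\tau)\prod_{r\ne i}k(\mathbf X_r/\tau)\,d\tau.\tag{3.3}$$

**THEOREM 3.** *Suppose that $T_1,T_2,T_3$ are as above and satisfy (3.1). There are positive constants $\varepsilon_i,K_i,b_i$ and $c$, depending only on the three pairs $(n_i,\omega_i)$, such that for every sign-invariant error array and every $\boldsymbol\theta$,*

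$$E\big(\|\boldsymbol\delta-\boldsymbol\theta\|^2\mid\mathscr W\big)\le E\big(\|\mathbf T-\boldsymbol\theta\|^2\mid\mathscr W\big)-c\min_i\frac{W_i^4}{(|\theta_i|+W_i)^2}.$$

*Here $\mathscr W=(|Z_{ij}|)$, $W_i=\max_j|Z_{ij}|$ and $0/0=0$.*

**REMARK 2.** The conditional inequality requires no moments. If $p>3$, the remaining components are left unchanged. The theorem applies to $(x_{(1)}+3x_{(2)}+x_{(3)})/5$, so the immunity in Theorem 1 depends on the estimator as well as on the sample size.

## 4. Multiple observations

Section 4 of Xu (1997) considers $n$ independent copies of a sign-invariant $p$-vector. Their errors form a sign-invariant array, so Theorem 2 has the following consequence.

**COROLLARY 1.** *Let $n$ independent vectors have a common unknown density that is sign-invariant about $\boldsymbol\theta\in\mathbb R^p$ and has finite variances. Their mean is inadmissible if and only if $p\ge3$ and $n\ge4$.*

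Theorem 2 also shows that Theorem 1 fails for every $n\ge4$. It suffices to let $V$ consist of two further samples of size four.

## 5. Discussion

The constants in Theorem 3 are very conservative, and (3.3) is not proposed for practical use. Theorem 1 uses the absence of a uniform bound on the error variance. It therefore does not conflict with dominance results in which moments are known. Theorem 2 allows the populations to have different error laws and makes no assertion about the exchangeable subclass.

We do not know whether the upper bound in (3.1) is sharp for general $T$. Medians and trimmed means have $\omega=0$ and are not covered.

## 6. Proofs

We begin with preparations for Theorem 1. Write a competitor as $(\bar X+g,\mathbf d+\mathbf h)$, where $g$ and $\mathbf h$ are functions of $(\mathbf X,V)$. Put $\bar Z=\bar X-\theta$ and $\mathbf e=\mathbf d-\boldsymbol\gamma(\eta)$. If the competitor has nowhere larger risk, then $g$ and $\mathbf h$ are square integrable and

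$$E(2\bar Zg+g^2)+E(2\mathbf e'\mathbf h+\|\mathbf h\|^2)\le0\qquad\text{for all }\theta,F,\eta.\tag{6.1}$$

If $n<3$, the pair $(ng/3,\,n^2\mathbf h/9)$ satisfies (6.1) for a sample of size three, because adding unused observations multiplies $E(\bar Zg)$ by $n/3$. We may thus assume $n=3$.

Admissibility of $\mathbf d$ and strict convexity give the following fact.

(A) If $\mathbf h^*(V)$ satisfies $E_\eta\|\mathbf e+\mathbf h^*\|^2\le E_\eta\|\mathbf e\|^2$ for all $\eta$, then $\mathbf h^*=0$ almost surely.

**LEMMA 1.** *Assume (6.1). Give $(\theta,F)$ a sequence of proper priors under which $E\bar Z^2<\infty$ and $\kappa_j=E[E(\bar Z\mid\mathbf X)^2]\to0$. Then $Eg^2\to0$ for each fixed $\eta_0$.*

**PROOF.** Under the $j$th prior, let $\mathbf h_j=E(\mathbf h\mid V)$. This function does not depend on $\eta$. Since $2E(\bar Zg)\ge-2\kappa_j-Eg^2/2$, averaging (6.1) gives

$$\tfrac12Eg^2+E_\eta(2\mathbf e'\mathbf h_j+\|\mathbf h_j\|^2)\le2\kappa_j\qquad\text{for all }\eta.\tag{6.2}$$

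A dominated family has a countable subfamily with the same null sets [Halmos and Savage (1949)]. Include $Q_{\eta_0}$ in it, and form a mixture $Q^*$ with positive weights for which the average risk of $\mathbf d$ is finite. By (6.2), $\mathbf h_j$ is bounded in $L^2(Q^*)$.

Let $\mathbf h^*$ be a weak limit point. By Mazur's lemma, it is an almost sure limit of convex combinations of tails of the sequence. Convexity, Fatou's lemma and (A) show that $\mathbf h^*=0$. Thus $E_{\eta_0}\mathbf e'\mathbf h_j\to0$, and (6.2) gives the result. □

**PROOF OF THEOREM 1.** We use widely spread priors, as in Blyth (1951), to reach a differential inequality of the kind introduced by Hodges and Lehmann (1951). We then show that the solutions of this inequality would have to grow geometrically from one scale to the next.

*Step 1. Reduction to a lattice.* Let $\zeta$ be standard normal in $\mathbb R^3$. It suffices to prove that $Eg(\theta\mathbf 1+\zeta,V)=0$ for all $\theta$ and $\eta$. Indeed, differentiation in $\theta$ then gives $E[\bar\zeta g(\zeta,V)]=0$. For standard normal errors and $\theta=0$, put $\mathbf h^*=E(\mathbf h\mid V)$. Then (6.1) becomes

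$$Eg^2+E\|\mathbf h-\mathbf h^*\|^2+E(2\mathbf e'\mathbf h^*+\|\mathbf h^*\|^2)\le0.$$

By (A), $\mathbf h^*=0$, so $g$ and $\mathbf h$ vanish almost surely. This holds for all $(\theta,F)$, since the laws of $\mathbf X$ are equivalent.

Fix $\eta$. By translation, we need only show that $Eg(\zeta,V)=0$. For this purpose we may average $g$ and $\mathbf h$ over permutations of the sample, which preserves (6.1).

Let $\lambda$ be independent of everything else, with a smooth density supported in $[1,2]$ and finite Fisher information $I$. Put $L=N\lambda$ and

$$G_N(x)=Eg(Lx+\zeta,V),\qquad x\in\mathbb Z^3.$$

The quantity of interest is $G_N(0)$, which does not depend on $N$.

A *lattice law* $H$ is a symmetric law with finite support contained in $\mathbb Z$ or in $\mathbb Z+\frac12$. Its *centers* are the numbers $\vartheta$ for which $\vartheta+\operatorname{supp}H\subset\mathbb Z$. Let $\xi$ consist of three independent draws from $H$. Given $L$, apply (6.1) with location $L\vartheta$ and errors $L\xi+\zeta$. Since $2\bar\zeta g\ge-2\bar\zeta^2-g^2/2$, we obtain

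$$E(2L\bar\xi g+g^2/2)\le E\|\mathbf e\|^2+1.$$

Divide by $2\lambda$, average over $\lambda$ and use Jensen's inequality. This gives

$$E_H\big[N\bar\xi\,G_N(\vartheta\mathbf 1+\xi)+\tfrac18G_N(\vartheta\mathbf 1+\xi)^2\big]\le C.\tag{6.3}$$

Below, constants $C$ without subscripts depend at most on $\eta$.

*Step 2. Balanced vectors.* Let $\mathbb L=\mathbb Z^3/\mathbb Z\mathbf 1$. Write $[x]$ for the class of $x$, identifying vectors that differ by a real multiple of $\mathbf 1$. For $y\in\mathbb L$, let $|y|$ be the range of any representative.

Draw $H$ at random from a countable set of lattice laws, and then draw $\xi$ as above. Call $\xi$ *balanced* if $E\|\xi\|^6<\infty$ and $E(\bar\xi\mid[\xi])=0$. Associate with it two measures on $\mathbb L$:

$$\mu(y)=P([\xi]=y),\qquad \nu(y)=E(\bar\xi^2;[\xi]=y).$$

A sum of two independent balanced vectors is balanced. Its measures are $\mu_1\mu_2$ and $\nu_1\mu_2+\mu_1\nu_2$, where products denote convolution. We write $1$ for the unit mass at zero, and $A_w$ for the uniform measure on the six classes $[\pm we_j]$, where the $e_j$ are the coordinate vectors. We set $A_0=1$.

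For $0<t\le1/20$, let $H_{a,t}$ put mass $t$ at each of $\pm a$ and mass $1-2t$ at zero. Put $\beta=t^2/[2(1-2t)(1-4t)]$. For an integer $w\ge1$, define $\xi^{w,t}$ by selecting

- $H_{2^iw,t}$ with relative weight $\beta^i$, for $i\ge0$;
- the uniform law on $\pm w/2$ with relative weight $16t(1-2t)(1-4t)$.

This vector is balanced. Under $H_{a,t}$, the expectation $E(\bar\xi;[\xi]=y)$ equals $at(1-2t)(1-4t)/3$ at $y=[ae_j]$ and $-at^3/3$ at $y=[2ae_j]$. It has the opposite values at the negatives of these classes and vanishes elsewhere. Under the two-point law it equals $\mp w/48$ at $[\pm we_j]$. The chosen weights cancel all these terms. Also $64\beta<1$, so the sixth moment is finite and $E\bar\xi^4\le Cw^4$.

Collecting terms of first order in $t$ gives

$$\mu_{w,t}=1+18t\{A_w-1+O(t)\},\qquad \nu_{w,t}=tw^2\{1+A_w+O(t)\}.\tag{6.4}$$

Here $O(t)$ denotes a signed measure $\alpha$ with $\sum_y(1+|y|/w)^2|\alpha(y)|\le Ct$.

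Put $\xi^{0,t}=0$. For fixed $t$, the independent sum $\xi^{|a|,t}+\xi^{|b|,t}$ gives the class $[(a,b,0)]$ a probability bounded below uniformly in $a$ and $b$. In particular, every class has positive probability under some balanced vector.

*Step 3. A differential inequality.* Fix a balanced $\xi$. For $0<\epsilon\le1$, let $f_\epsilon(u)=\epsilon/[\pi(1+\epsilon^2u^2)]$. Give a pair $(H,\vartheta)$ the weight $P(H)f_\epsilon(\vartheta/N)/N$. The sum of $f_\epsilon(\vartheta/N)/N$ over the centers tends to one, uniformly in $H$. Let $E_N$ denote expectation under the normalized weights, and put $x=\vartheta\mathbf 1+\xi$.

Balance says that $E_N[\bar\xi/f_\epsilon(\vartheta/N)\mid x]=0$. Hence, for a bounded function $\rho$,

$$E_N\Big[N\bar\xi\,\frac{\rho(\vartheta/N)}{f_\epsilon(\vartheta/N)}\,\Big|\,x\Big]=E_N(D_\rho\mid x),\qquad D_\rho=N\bar\xi\,\frac{\rho(\vartheta/N)-\rho(\bar x/N)}{f_\epsilon(\vartheta/N)}.\tag{6.5}$$

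For $\rho=f_\epsilon$, direct calculation gives $|D_\rho|\le\epsilon\bar\xi^2+\epsilon^2|\bar\xi|^3/N$. Thus

$$\limsup_N E_N\big[N^2E_N(\bar\xi\mid x)^2\big]\le\epsilon^2E\bar\xi^4.\tag{6.6}$$

By (6.3), $E_HG_N^2\le C(1+N^2E_H\bar\xi^2)$, so $E_NG_N(x)^2$ is finite. Averaging (6.3) and applying the Cauchy–Schwarz inequality now yields

$$\limsup_NE_NG_N(x)^2\le C(1+\epsilon^2E\bar\xi^4).\tag{6.7}$$

Next apply Lemma 1 to $\mathbf X=Lx+\zeta$, for which $\bar Z=L\bar\xi+\bar\zeta$. The second moment of $E_N(L\bar\xi\mid\mathbf X)$ is at most four times the expectation in (6.6). To handle $\bar\zeta$, condition on $(\vartheta,\xi)$ and integrate by parts in $L$. This shows that $x'\zeta=3\vartheta\bar\zeta+\xi'\zeta$ has the same conditional expectation given $\mathbf X$ as the location score of $L$. That score has variance $I/N^2$. Therefore

$$E\big[E(\bar\zeta\mid\mathbf X,\vartheta,\xi)^2\,\big|\,\vartheta,\xi\big]\le\min\{1,(I/N^2+\|\xi\|^2)/\vartheta^2\}.$$

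The right side has $E_N$-expectation tending to zero. It also tends to zero for the fixed choice $\vartheta=2$, $\xi=0$. Lemma 1 and Jensen's inequality give

$$\lim_{\epsilon\to0}\limsup_NE_NG_N(x)^2=0,\qquad G_N(2,2,2)\to0.\tag{6.8}$$

For $u\in\mathbb R$ and $y\in\mathbb L$, let $\Gamma_N(u,y)=G_N(x)$, where $x$ is the integer vector of class $y$ with $\bar x\le Nu<\bar x+1$. By (6.7), each $\Gamma_N(\cdot,y)$ is bounded in $L^2(f_1\,du)$. Pass to a subsequence along which all of them converge weakly, with limits $\Gamma^0(\cdot,y)$. Lower semicontinuity gives

$$E\int\Gamma^0(u,[\xi])^2f_\epsilon(u)\,du\le\liminf_NE_NG_N(x)^2.\tag{6.9}$$

For smooth $\rho$ of compact support, $\rho/f_1$ is bounded and Lipschitz. Hence $|D_\rho|\le C_\rho(\bar\xi^2+|\bar\xi|^3)$ when $\epsilon=1$. By (6.7) and the Cauchy–Schwarz inequality, large values of $\|\xi\|$ contribute uniformly little to $E_N[D_\rho G_N(x)]$. For each fixed value of $\xi$, Taylor's formula and weak convergence apply. Thus (6.5) gives

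$$E\sum_\vartheta\rho(\vartheta/N)\,\bar\xi\,G_N(\vartheta\mathbf 1+\xi)\longrightarrow-E\Big[\bar\xi^2\int\rho'(u)\Gamma^0(u,[\xi])\,du\Big].\tag{6.10}$$

Let $\Gamma(\cdot,y)$ be the convolution of $\{\Gamma^0(\cdot,y)+\Gamma^0(\cdot,-y)\}/2$ with an arbitrary smooth probability density of compact support. It is invariant under permutation and negation of $y$. For a measure $\alpha$ on $\mathbb L$, write

$$\alpha\Gamma(u,y)=\sum_{y'}\alpha(y')\Gamma(u,y+y'),\qquad \alpha\Gamma(u)=\alpha\Gamma(u,0).$$

Multiply (6.3) by $\rho(\vartheta/N)/N$, where $\rho$ is a reflected translate of that density, then sum and take expectations. By (6.10), lower semicontinuity and Jensen's inequality,

$$\frac d{du}\nu\Gamma(u)+\tfrac18E\Gamma(u,[\xi])^2\le C\tag{6.11}$$

for every balanced $\xi$.

Since $(\nu\Gamma)^2\le E\bar\xi^4\,E\Gamma^2$, this is a Riccati inequality on the whole line. A solution outside the following bound would blow up in finite time, forward or backward. Hence

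$$|\nu\Gamma(u)|\le(8CE\bar\xi^4)^{1/2}.\tag{6.12}$$

Finally, (6.8) and (6.9) imply

$$R^{-1}\int_{-R}^R\Gamma(u,y)^2\,du\to0\quad\text{as }R\to\infty,\text{ for each }y.\tag{6.13}$$

*Step 4. The function $\Gamma$ is bounded.* Fix $u$. Let $\langle a,b,c\rangle$ be the average of $\Gamma(u,\cdot)$ over the classes of $(\pm a,\pm b,\pm c)$. Then $A_a\Gamma(u)=\langle a,0,0\rangle$ and

$$A_aA_b\Gamma(u)=\tfrac23\langle a,b,0\rangle+\tfrac16(A_{a+b}+A_{|a-b|})\Gamma(u).$$

Similarly, $A_aA_bA_c\Gamma(u)$ equals $\frac29\langle a,b,c\rangle$ plus averages having a zero entry.

Among three integers, two have the same parity. So, up to permutation and sign, any $y$ is $[(a,-a,b)]$ with integers $a,b\ge0$. For such $y$,

$$\langle a,a,b\rangle=\tfrac12\Gamma(u,y)+\tfrac14(A_{a+b}+A_{|a-b|})\Gamma(u).$$

We conclude the following.

(B) $\Gamma(u,y)$ is a linear combination of terms $A_{w_1}\cdots A_{w_m}\Gamma(u)$ with $0\le m\le3$ and $w_i\le2|y|$. The absolute values of the coefficients have a universally bounded sum.

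For $W>0$, put $\|\Gamma\|_W=\sup_y|\Gamma(u,y)|/(1+|y|/W)^2$. This is finite by (6.7), (6.9) and the last paragraph of Step 2. Also $|\Gamma(u,0)|\le C$, by (6.3) with $H$ concentrated at zero.

Let $m\le3$ and $1\le w_i\le W$. Apply (6.12) to the sum of each subset of the independent vectors $\xi^{w_1,t},\dots,\xi^{w_m,t}$. Inclusion–exclusion bounds $\sum_i\nu_{w_i,t}\prod_{r\ne i}(\mu_{w_r,t}-1)\Gamma(u)$. By (6.4), this bound reads

$$\Big|\sum_iw_i^2\{1+A_{w_i}+O(t)\}\prod_{r\ne i}\{A_{w_r}-1+O(t)\}\,\Gamma(u)\Big|\le C_t\sum_iw_i^2.$$

The coefficient of $A_{w_1}\cdots A_{w_m}$ is $\sum_iw_i^2$, and the weight $(1+|y|/W)^2$ is submultiplicative. Induction on $m$ therefore gives

$$|A_{w_1}\cdots A_{w_m}\Gamma(u)|\le C_t+Ct\|\Gamma\|_W.$$

By (B), for $y\ne0$ and any $W$,

$$|\Gamma(u,y)|\le C_t+Ct\|\Gamma\|_{2|y|}\le C_t+4Ct(1+|y|/W)^2\|\Gamma\|_W.$$

Fix $t$ with $4Ct\le1/2$. Then $\|\Gamma\|_W\le2C_t$, uniformly in $u$ and $W$. Letting $W\to\infty$ proves boundedness.

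*Step 5. The function $\Gamma$ vanishes.* Let $\mathscr C$ be the class of bounded functions $\Psi(u,y)$ such that $\mu\Psi(u)$ is nonincreasing for the measure $\mu$ of every balanced vector. For $\Psi\in\mathscr C$, put

$$\Delta(\Psi)=\sup_\mu\{\mu\Psi(-\infty)-\mu\Psi(\infty)\}<\infty.$$

Fix a Banach limit $\operatorname{LIM}$, that is, a positive shift-invariant linear extension of the limit to all bounded sequences. Define

$$M_j\Psi(u,y)=\operatorname{LIM}_w\tfrac12\{\Psi(u,y+[we_j])+\Psi(u,y-[we_j])\},\qquad M=\tfrac13(M_1+M_2+M_3).$$

These operators are contractions and commute with convolution by finite measures. The function $M_j\Psi$ is invariant under translation by $[e_j]$. Any two of the $[e_j]$ generate $\mathbb L$. Thus $M_j^2=M_j$, and $M_iM_j\Psi$ does not depend on $y$ when $i\ne j$. Consequently

$$M^2\Gamma=\tfrac13M\Gamma+\tfrac23\Gamma_\infty,\tag{6.14}$$

where $\Gamma_\infty$ is a function of $u$ alone.

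Apply (6.11) to $\xi^{w,t}+\xi$, with $\xi$ an independent balanced vector. Discard the square, integrate over a bounded interval and divide by $tw^2$. Take the Banach limit in $w$, and then let $t\to0$. By (6.4) and Step 4,

$$\Psi:=\Gamma+M\Gamma\in\mathscr C.$$

Because sums of independent balanced vectors are balanced, $\mu_{w,t}$ maps $\mathscr C$ into itself without increasing $\Delta$. So does its Banach limit in $w$, which is $1+18t(M-1)+O(t^2)$ in operator norm. Raise this operator to the power $\lfloor\tau/(18t)\rfloor$ and let $t\to0$. It follows that $e^{\tau(M-1)}$ has the same two properties for every $\tau>0$.

By (6.14), the three terms in

$$\Gamma=(\Gamma-3M\Gamma+2\Gamma_\infty)+3(M\Gamma-\Gamma_\infty)+\Gamma_\infty$$

are multiplied by $0$, $1/3$ and $1$, respectively, under $M$. With $\sigma=e^{-\tau/3}$, this gives

$$e^{\tau(M-1)}\Psi=(4\sigma^2-3\sigma^3)\Psi+(2-4\sigma^2+2\sigma^3)\Gamma_\infty-4\sigma^2(1-\sigma)\Gamma.$$

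Letting $\sigma\to0$ shows that $\Gamma_\infty$ is nonincreasing. Taking $\sigma=0.9$ gives

$$e^{\tau(M-1)}\Psi=1.053\,\Psi+0.218\,\Gamma_\infty-0.324\,\Gamma.\tag{6.15}$$

Apply any $\mu$ to (6.15). Three of the four resulting functions are bounded and monotone, so $\mu\Gamma(u)$ has limits at $\pm\infty$. By (6.13) and boundedness, both limits are zero. Compare the total decreases of the two sides and take the supremum over $\mu$. We obtain

$$\Delta(\Psi)\ge1.053\,\Delta(\Psi)+0.218\,\{\Gamma_\infty(-\infty)-\Gamma_\infty(\infty)\}.$$

Hence $\Delta(\Psi)=0$ and $\Gamma_\infty$ is constant. By (6.15), each $\mu\Gamma(u)$ is constant, and therefore zero.

In particular, $\prod_i(\mu_{w_i,t}-1)\Gamma(u)=0$ for every finite product. Divide by the appropriate power of $18t$ and let $t\to0$. This gives $\prod_i(A_{w_i}-1)\Gamma(u)=0$, and (B) shows that $\Gamma\equiv0$.

*Step 6. Return to the origin.* The smoothing density was arbitrary, so the limit in (6.10) is zero for every smooth $\rho\ge0$ of compact support. Put

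$$\ell_N(H,\vartheta)=E_H[\bar\xi\,G_N(\vartheta\mathbf 1+\xi)].$$

By (6.3), every such term is at most $C/N$. Fix a law $H$ with $P(H)>0$ in some balanced vector, and fix a center $\vartheta$. If $\rho(0)=1$, then (6.10) implies

$$\liminf_NP(H)\ell_N(H,\vartheta)\ge-C\int\rho.$$

Since $\int\rho$ can be arbitrarily small, $\ell_N(H,\vartheta)\to0$.

Write $G_N^{\pm}(i)=G_N(i,i,i\pm1)$. For $H_{1,t}$ at center $1$,

$$\ell_N=t(1-2t)^2\{G_N^+(1)-G_N^-(1)\}+2t^2(1-2t)\{G_N^-(2)-G_N^+(0)\}+t^3B_N,$$

where $B_N$ does not depend on $t$. This tends to zero for all $t\le1/20$. The three polynomials are linearly independent, so both expressions in braces tend to zero.

For the uniform law on $\pm1/2$ at center $i+1/2$,

$$16\ell_N=G_N((i+1)\mathbf 1)-G_N(i\mathbf 1)+G_N^-(i+1)-G_N^+(i).$$

Adding the cases $i=0$ and $i=1$ gives $G_N(2,2,2)-G_N(0)\to0$. By (6.8), $G_N(0)=0$, as required. □

**PROOF OF THEOREM 3.** Given $\mathscr W$, the errors may be represented with independent fair signs [Berman (1965)]. All expectations below are over these signs.

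Consider first one sample $\mathbf X=\theta\mathbf 1+\mathbf Z$, with magnitudes $w_1\le\dots\le w_n=W$, and write $T=T(\mathbf Z)$. We claim that, for suitable $\varepsilon$ and all large $K$,

$$E[Ta(\mathbf X)]\le C_0\,Ek(\mathbf X)-c_0\Lambda\,P(q(\mathbf X)\ge1),\tag{6.16}$$

where $C_0$ and $c_0$ are positive and depend only on $(n,\omega)$. By (3.1), we can choose $\varepsilon<1/2$ so that

$$2(1-\varepsilon)^3(1-\omega-\varepsilon)(n-1)/n\ge1.\tag{6.17}$$

If $W<1/2$, then $a=0$ and $q<1$, so (6.16) is clear. Assume $W\ge1/2$. With probability at least $1/2$ the signs do not all agree, and then $s\ge W$. Hence

$$Ek(\mathbf X)\ge\tfrac1{32}\min(1,W^2/|\theta|).$$

Let $l$ be either logarithmic function in (3.2). The derivative of $l(v/\sigma^2)$ is at most $\min(\sigma^{-2},|v|^{-1})$. Consequently, if $1/2\le W'\le W$, $\sigma\ge\varepsilon W'$ and $|r|\le W'$, then

$$W'\,\big|l((\theta+r)/\sigma^2)-l((\theta-r)/\sigma^2)\big|\le C_\varepsilon\,Ek(\mathbf X).\tag{6.18}$$

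To see this, treat $|\theta|\ge2W'$ and $|\theta|<2W'$ separately.

Pair each sign pattern with its negative. This preserves all ranges and reverses the signs of $T$ and of the error means. We examine the three parts of (3.2) in turn.

By (6.18), the first part contributes $O(Ek)$, except possibly for the two patterns in which all signs agree, and then only if $s=W-w_1<\varepsilon W$. In that exceptional case, these two patterns contribute at most

$$2^{-n}\chi WD,\qquad D=l_{1/\varepsilon,K}\Big(\frac{\theta+r}{s^2}\Big)-l_{1/\varepsilon,K}\Big(\frac{\theta-r}{s^2}\Big),\tag{6.19}$$

where $r=T(w_1,\dots,w_n)$ and $\chi$ is the number of $j$ with $s_j\ge1$.

In the $j$th term of the second part, replace $T$ by its average $T^{(j)}$ over the $j$th sign. Monotonicity and equivariance make $T(\cdot)$ Lipschitz with constant one in the maximum norm. Since it is also odd, $|T^{(j)}|\le W':=\max_{i\ne j}w_i$. If the other $n-1$ signs do not all agree, then $s_j\ge W'$ and (6.18) applies. If they agree, monotonicity shows that $T^{(j)}$ has their sign, so the paired contribution is nonpositive.

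We show that these nonpositive contributions offset (6.19). In the exceptional case, $T^{(j)}\ge(1-\omega-\varepsilon)W$ when the other signs are positive. At most one index has $s_j<s/2$, and if that index is counted in $\chi$, then $\chi=n$. So at least $\chi(n-1)/n$ indices satisfy $s_j\ge\max(1,s/2)$.

For such an index, let $r_j$ be the mean of the $w_i$, $i\ne j$. The increasing affine map from $[\theta-r,\theta+r]$ onto $[\theta-r_j,\theta+r_j]$ has slope at least $1-\varepsilon$. It moves points by at most $s\le s^2$. Thus a point $v$ with $s^2/\varepsilon\le|v|\le Ks^2$ is sent to a point whose modulus is at most $(1+\varepsilon)|v|$ and lies in $[s_j^2,8Ks_j^2]$. A change of variables gives

$$l_{1,8K}\Big(\frac{\theta+r_j}{s_j^2}\Big)-l_{1,8K}\Big(\frac{\theta-r_j}{s_j^2}\Big)\ge(1-\varepsilon)^2D.$$

Each such index therefore contributes at most $-2^{1-n}(1-\varepsilon)^3(1-\omega-\varepsilon)WD$. By (6.17), these terms offset (6.19).

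In the third part, every pair of patterns contributes a nonpositive amount once $\Lambda>0$. Suppose that $q\ge1$ for some pattern. Since $\max_j|X_j|\ge s/2$, that pattern has $s\ge2$. It follows that $W\ge1$ and $|\theta|+W\le3W^2$. The pattern $(-w_1,w_2,\dots,w_n)$ has $W\le s\le2W$ and

$$T\ge\max\{(1-2\omega)w_1,\ \omega W-w_1\}\ge\frac{\omega(1-2\omega)}{2-2\omega}\,W.$$

For this pattern and its negative, $\chi\ge1$ and the argument of $\psi$ lies in $[-3,3]$, where $\psi$ is linear. The pair contributes at most $-c_0\Lambda$. This proves (6.16).

Since $\Lambda\to\infty$ with $K$, we may choose $K$ so that $c_0\Lambda\ge6C_0$. The function $\phi=a/(6C_0)$ then satisfies

$$E[T\phi(\mathbf X)]\le\tfrac16Ek(\mathbf X)-P(q(\mathbf X)\ge1).\tag{6.20}$$

The function $a$ is bounded. It vanishes if $s<1$, and, by the definition of $\Lambda$, also if $\max_j|x_j|\ge(8K+1)s^2$. Hence $|\phi|\le Bk$ for some constant $B$.

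Now take the three samples and a common $B$. Let $b_i=b/(6C_{0,i})$ with $b=1/(12B^2)$, and put

$$q_i=q(\mathbf X_i),\qquad \Pi(\tau)=\prod_{i=1}^3\min(1,q_i/\tau),\qquad J=\int_0^\infty\tau\Pi(\tau)\,d\tau<\infty.$$

Note that $q(\mathbf X_i/\tau)=q_i/\tau$. Let $n(\tau)$ count the indices with $q_i\ge\tau$. Then $\tau\Pi'=-\{3-n(\tau)\}\Pi$ almost everywhere, and integration by parts gives $\int\tau n(\tau)\Pi\,d\tau=J$.

Apply (6.20) to each $\mathbf X_i/\tau$ and use the independence of the signs in different samples. We obtain

$$E[(\mathbf T-\boldsymbol\theta)'(\boldsymbol\delta-\mathbf T)]\le b\,E\int_0^\infty\tau\{\tfrac12-n(\tau)\}\Pi(\tau)\,d\tau=-\tfrac12b\,EJ.$$

Since $0\le\Pi\le1$, we have $(\int\Pi\,d\tau)^2\le2J$. Thus $\|\boldsymbol\delta-\mathbf T\|^2\le6b^2B^2J=bJ/2$, and the conditional risk decreases by at least $bEJ/2$.

Finally, $J\ge\min_iq_i^2/2$. With probability at least $1/8$, all three samples satisfy $q_i\ge W_i^2/[4(|\theta_i|+W_i)]$. This gives the stated bound. □

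**PROOF OF THEOREM 2.** If three samples have size at least four, apply Theorem 3 to their means. The risk is finite and each $W_i$ is positive almost surely, so the improvement is strict.

Otherwise, select $\min(p,2)$ samples that include all those of size at least four. For standard normal errors, their means are jointly admissible, by the admissibility of the usual estimator of a normal mean with known covariance in one and two dimensions [James and Stein (1961)]. By strict convexity, any competitor with nowhere larger risk agrees with them Lebesgue almost everywhere. They are therefore admissible when the error laws range over $\mathscr N$.

Adjoin the other samples one at a time by Theorem 1. At each stage the experiment is dominated and the risk is finite. Thus an estimator with nowhere larger risk on this subfamily equals $(\bar X_1,\dots,\bar X_p)$ Lebesgue almost everywhere. It then has the same risk throughout the given family. □
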